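\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,bm,natbib}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{condition}{Condition}
\newtheorem{proposition}{Proposition}
\renewcommand{\thecondition}{S\arabic{condition}}
\renewcommand{\theproposition}{S\arabic{proposition}}
\newcommand{\htau}{\widehat{\tau}}
\newcommand{\tc}{\tau_{CACE}}
\newcommand{\bS}{\bm{\Sigma}}

\begin{document}

\title{Regression Adjustment for Sample Complier Average Causal Effects at Every Instrument Strength}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In randomized experiments with non-compliance, regression adjustment is known to be at least as precise as the Wald estimator of the sample complier average causal effect (CACE) when the instrument is strong. With few compliers the limiting distributions are not normal, and this guarantee can fail. We determine what remains of it. If the concentration parameter $\mu^2$ is at least 2, adjustment is certain not to increase the limiting $q$th quantile of the absolute error if and only if $q$ lies between an explicit lower limit and $\Phi(\mu/2)$. The sharp threshold on $\mu^2$ is about 2.80 for the median absolute error and about 10.82 for the 95th percentile. If a first stage with the wrong sign is counted as a failure, the guarantee holds at every strength for the median and all higher quantiles, and it extends to Anderson--Rubin confidence sets. We also identify a finite sample cost of adjustment. With equal arms and one-sided non-compliance, the Wald estimator is exactly median-unbiased in every finite population. It is the only continuous estimator with this property that is correct on noiseless data.
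\end{abstract}

\section{Introduction}

Participants in a randomized experiment often do not take the treatment to which they are assigned. Under standard assumptions the assignment still identifies the average effect among those who comply, the complier average causal effect (CACE) \citep{air}. The usual estimator is the Wald ratio. It is imprecise when compliers are few, so these are the experiments in which covariate adjustment is most needed.

Whether to adjust is an old question. \citet{freedman} raised two objections to the adjusted point estimator: it can be less precise than the unadjusted one, and it is biased where the unadjusted one is not. Under full compliance both have been answered. \citet{lin} showed that a regression with treatment--covariate interactions never loses asymptotic precision, and \citet{cma} removed its bias exactly.

\citet{zjz} carried Lin's estimator over to the sample CACE. They proved that it never lengthens the asymptotic confidence interval if the fraction of compliers stays away from zero. In their simulations it also has a smaller median absolute error when the instrument is weak, a case that their theory does not cover. Other efficiency comparisons for adjusted ratios, such as those of \citet{vd} and \citet{kakehi}, likewise concern the variance of a normal limit. For weak instruments, \citet{acl} and \citet{zjz2} construct covariate-adjusted confidence sets and study their coverage. \citet{kaji} shows that a weakly identified estimator based on a noisy reduced form can be improved by Rao--Blackwellization, but the improved estimator is a conditional expectation rather than the adjusted ratio. We know of no result that orders the two ratios at a finite instrument strength.

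This paper examines both of Freedman's objections without assuming a strong instrument. The limiting errors then have no moments, so we measure precision by quantiles of the absolute error, and bias by the median.

On precision, we find the quantiles that adjustment can never increase, whatever the outcomes and covariates. They form an explicit interval that depends only on the strength of the instrument (Theorem~\ref{th:window}). This gives a necessary and sufficient strength for every quantile level outside $(0.60,0.77)$. Using the known sign of the first stage removes the strength requirement altogether for the median and all higher quantiles (Theorem~\ref{th:sign}).

On bias, the objection stands and cannot be repaired. The Wald estimator is exactly median-unbiased in balanced experiments with one-sided non-compliance (Theorem~\ref{th:median}), and this property characterizes it (Theorem~\ref{th:unique}).

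Section 2 introduces the estimand and the estimators. Sections 3 and 4 treat precision, first without and then with the sign of the first stage. Section 5 treats median bias. Section 6 gives numerical values and Section 7 discusses limitations. The regularity condition and all proofs are in the Supplementary Material.

\section{Sample Complier Average Causal Effect}

Of $n$ units, $n_1$ are chosen uniformly at random for treatment ($Z_i=1$), and the other $n_0$ form the control arm ($Z_i=0$). Under assignment $z$, unit $i$ receives treatment $W_i(z)\in\{0,1\}$ and has outcome $Y_i(z)$. It also has a vector $\bm{x}_i$ of $K$ covariates, centered over the $n$ units. All of these quantities are fixed. We observe $Z_i$, $\bm{x}_i$, $W_i=W_i(Z_i)$ and $Y_i=Y_i(Z_i)$.

We assume that $W_i(1)\ge W_i(0)$, and that $Y_i(1)=Y_i(0)$ whenever $W_i(1)=W_i(0)$. A unit is a complier, an always-taker or a never-taker according as $(W_i(1),W_i(0))$ equals $(1,0)$, $(1,1)$ or $(0,0)$. Non-compliance is one-sided if there are no always-takers. Let $n_{co}\ge1$ be the number of compliers and let $p_{co}=n_{co}/n$. The sample CACE is
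\[
\tc=\frac{1}{n_{co}}\sum_{i=1}^n\{Y_i(1)-Y_i(0)\}.
\]

For a variable $Q$, let $\htau_Q$ be its treated mean minus its control mean. Let $\widehat{\bm\beta}_{Q,z}$ be its least squares slope on $\bm{x}$ in arm $z$, fitted with an intercept. Lin's adjusted difference is
\begin{equation}\label{eq:lin}
\htau_Q^{Reg}=\htau_Q-\Big(\frac{n_0}{n}\widehat{\bm\beta}_{Q,1}+\frac{n_1}{n}\widehat{\bm\beta}_{Q,0}\Big)^{\top}\htau_{\bm{x}}.
\end{equation}
The two estimators studied by \citet{zjz} are
\[
\htau^{Wald}=\htau_Y/\htau_W,\qquad \htau^{Reg}=\htau_Y^{Reg}/\htau_W^{Reg}.
\]
A ratio with denominator zero is read as $+\infty$, $-\infty$ or $0$ according to the sign of its numerator. As in that paper, we put $B_i(z)=Y_i(z)-\tc W_i(z)$ and $B_i=B_i(Z_i)$. The potential outcomes $B_i(1)$ and $B_i(0)$ have the same average.

\section{Precision of the Regression Adjustment Estimator}

\subsection{Limiting Distributions and Instrument Strength}

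Let $U_n=\sqrt n\,\htau_B$ and $V_n=\htau_W/p_{co}-1$. When $\htau_W\neq0$,
\[
\sqrt n\,p_{co}\,(\htau^{Wald}-\tc)=\frac{U_n}{1+V_n},
\]
and the same identity holds for $\htau^{Reg}$ with adjusted differences. Condition S1 in the Supplementary Material allows $p_{co}$ to tend to zero, in the manner of \citet{ss}. Under that condition $(U_n,V_n)$ converges in distribution to $(U,V)\sim N(\bm0,\bS)$, and its adjusted version converges to $N(\bm0,\bS^{Reg})$. Moreover $\bS^{Reg}\preceq\bS$, meaning that $\bS-\bS^{Reg}$ is positive semidefinite (Proposition S1).

We define the strength of the instrument as
\[
\mu=\lim_{n\to\infty}\frac{p_{co}}{\sqrt{Var(\htau_W)}}=Var(V)^{-1/2}.
\]
Thus $\mu^2$ is the concentration parameter before adjustment, and the limiting distribution of the first-stage $F$ statistic has mean $1+\mu^2$.

Let $e_q^{Wald}$ and $e_q^{Reg}$ be the $q$th quantiles of $|\htau^{Wald}-\tc|$ and $|\htau^{Reg}-\tc|$ over the randomization. We call a level $q\in(0,1)$ \emph{safe at strength $\mu$} if
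\[
\lim_{n\to\infty}e_q^{Reg}/e_q^{Wald}\le1
\]
for every sequence of experiments that satisfies Condition S1 and has strength $\mu$.

\subsection{Comparison with the Wald Estimator}

\subsubsection{The Comparison in Zhong et al.\ (2023)}

If $p_{co}$ stays away from zero, then $V=0$, which corresponds to $\mu=\infty$. The same is true under one-sided non-compliance whenever $n_{co}\to\infty$. Both limiting errors are then normal, so the smaller variance of the adjusted estimator orders all quantiles at once.

This argument does not extend to finite $\mu$. The event $|U|\le t|1+V|$ is a double cone. It is neither convex nor symmetric about the mean, so the inequality of \citet{anderson} does not apply. The conclusion can also fail badly. For $\mu<1$, consider
\begin{equation}\label{eq:example}
\bS=\mathrm{diag}(1,\mu^{-2}),\qquad \bS^{Reg}=\mathrm{diag}(1,1).
\end{equation}
Here the covariate predicts the treatment received but not $B$. It removes the noise that usually kept the denominator far from its small true value. As $\mu\to0$, the limit of $e_q^{Reg}/e_q^{Wald}$ tends to infinity for every $q$.

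\subsubsection{The Safe Levels at Finite Strength}

Let $\phi$ and $\Phi$ be the standard normal density and distribution function, and let $\xi_1,\xi_2$ be independent standard normal variables. Define
\[
\chi(y)=\int_0^1e^{y(1-u^2)/2}\,du=1+\frac y3+\frac{y^2}{15}+\cdots .
\]
For $\mu>1$, let $a(\mu)$ be the unique root in $(0,1)$ of $a^2\chi(\mu^2-a^2)=1$, and put
\begin{equation}\label{eq:qminus}
q_-(\mu)=\Pr\left(\left|\frac{\xi_1}{\mu+\xi_2}\right|\le\frac{a(\mu)}{\sqrt{\mu^2-a(\mu)^2}}\right).
\end{equation}
This function is continuous and decreases strictly to zero. For $\mu\le1$ we put $q_-(\mu)=1$. The next theorem is our main result.

\begin{theorem}\label{th:window}
Let $0<\mu<\infty$ and $0<q<1$, and consider the inequalities
\begin{equation}\label{eq:window}
q_-(\mu)\le q\le\Phi(\mu/2).
\end{equation}
\begin{enumerate}
\item[(a)] If \eqref{eq:window} fails, then $q$ is not safe at strength $\mu$. There is a counterexample with equal arms, one covariate, bounded outcomes and no treatment effect.
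\item[(b)] If \eqref{eq:window} holds and $\mu^2\ge2$, then $q$ is safe at strength $\mu$.
\end{enumerate}
\end{theorem}

Part (b) holds for any degree of endogeneity and heterogeneity, and for any predictive power of the covariates. The two limits in \eqref{eq:window} come from opposite extremes. The lower one is determined by uncorrelated $U$ and $V$, and the upper one by a correlation that tends to one.

\begin{corollary}\label{cor}
Let $\mu_*$ solve $q_-(\mu_*)=1/2$, so that $\mu_*^2\approx2.80$. The median is safe if and only if $\mu\ge\mu_*$. A level $q\ge\Phi(1/\sqrt2)\approx0.76$ is safe if and only if $\mu\ge2\Phi^{-1}(q)$.
\end{corollary}

\subsection{Comparison with Other Adjustments}\label{sec:other}

The proof of Theorem~\ref{th:window}(b) uses only the ordering of two covariance matrices. Consider any competitor of the form
\[
(\htau_Y-\widehat{\bm b}_Y^{\top}\htau_{\bm x})\big/(\htau_W-\widehat{\bm b}_W^{\top}\htau_{\bm x}),
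\]
where $\widehat{\bm b}_Y-\tc\widehat{\bm b}_W$ and $\widehat{\bm b}_W/(\sqrt n\,p_{co})$ converge in probability to constants. Examples are two-stage least squares without interactions, and adjustment for a subset of the covariates. By Proposition S1, $\bS^{Reg}$ is the covariance of a projection residual, so the competitor's limiting covariance is at least $\bS^{Reg}$. Part (b) therefore holds with the competitor in place of the Wald estimator, where $\mu$ is now the strength of the competitor's first stage.

\section{Precision When the Sign of the First Stage Is Used}

\subsection{Definition of the Confidence Sets and Their Radii}

The true first stage $p_{co}$ is positive. \citet{aa} use a known sign to construct an unbiased estimator in the normal model, and \citet{ak} recommend setting aside estimates whose first stage has the wrong sign. We count such an estimate as having infinite error, so that no method benefits from having its failures removed.

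We treat point estimates and confidence sets together. Delta-method intervals do not keep their coverage over all instrument strengths \citep{dufour}, so we use sets of the type introduced by \citet{ar}. Let $\widehat{Var}(\beta)=S_1^2(\beta)/n_1+S_0^2(\beta)/n_0$, where $S_z^2(\beta)$ is the sample variance of $Y_i-\beta W_i$ in arm $z$. For $\nu\ge0$ define
\[
\mathcal C^{Wald}=\Big\{\beta:\ |\htau_Y-\beta\htau_W|\le\nu\sqrt{\widehat{Var}(\beta)}\Big\}.
\]
The radius of this set is $R^{Wald}=\sup\{|\beta-\tc|:\beta\in\mathcal C^{Wald}\}$ if $\htau_W>0$, and $R^{Wald}=\infty$ otherwise. Define $\mathcal C^{Reg}$ and $R^{Reg}$ in the same way, using adjusted differences and the sample variances of the within-arm regression residuals.

For $\nu=0$, the radius is the absolute error of the point estimate, with a wrong sign counted as a failure. For $\nu=\Phi^{-1}(1-\alpha/2)$, we obtain the usual $1-\alpha$ sets that allow for weak instruments and heterogeneous effects \citep{kpk,zjz2}.

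\subsection{Comparison of the Radii}

The next theorem requires no lower bound on the strength.

\begin{theorem}\label{th:sign}
Suppose that Condition S1 holds, and let $\nu\ge0$ and $t>0$. The limits
\[
P^{Wald}(t)=\lim_{n\to\infty}\Pr(\sqrt n\,p_{co}R^{Wald}<t),\qquad
P^{Reg}(t)=\lim_{n\to\infty}\Pr(\sqrt n\,p_{co}R^{Reg}<t)
\]
exist, and
\[
P^{Wald}(t)\ge1/2\quad\Longrightarrow\quad P^{Reg}(t)\ge P^{Wald}(t).
\]
For $\nu=0$, the implication is false if $1/2$ is replaced by any smaller constant.
\end{theorem}

Thus adjustment never increases the limiting median radius, or any higher quantile of the radius. The proof shows that $P^{Wald}(t)\to\Phi(\mu-\nu)$ as $t\to\infty$. For the point estimate, the median being compared is therefore finite at every $\mu>0$. For $\nu=0$ the theorem also applies to the competitors in Section~\ref{sec:other}.

\section{Median Bias in Finite Samples}

\subsection{Median-Unbiasedness of the Wald Estimator}

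An estimator $T$ is median-unbiased in a finite population if $\Pr(T\ge\tc)\ge1/2$ and $\Pr(T\le\tc)\ge1/2$. In the normal model the Wald estimator has this property approximately \citep{ak}, and no estimator has it exactly if the first stage is unrestricted \citep{hp}. Randomization gives an exact statement. It rests on pairing each assignment with its mirror image, a device that \citet{mr} use to prove mean-unbiasedness.

\begin{theorem}\label{th:median}
If $n_1=n_0$, then in every finite population
\[
\min\big\{\Pr(\htau^{Wald}\ge\tc),\ \Pr(\htau^{Wald}\le\tc)\big\}\ge\tfrac12-\Pr(\htau_W<0).
\]
In particular, $\htau^{Wald}$ is median-unbiased under one-sided non-compliance.
\end{theorem}

The outcomes and individual effects are unrestricted, and a single complier is enough.

\subsection{Uniqueness of the Wald Estimator}

Fix $n_1,n_0\ge1$ and the covariates. Let $\mathcal P$ contain all finite populations with real outcomes, one-sided non-compliance and $n_{co}>n_0$. In these populations $\htau_W>0$ under every assignment, so the next result does not depend on a vanishing first stage.

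\begin{theorem}\label{th:unique}
Let $T$ be a real-valued function of the observed data, including the covariates, that is continuous in the outcomes. Suppose that $T$ is median-unbiased in every population in $\mathcal P$. Then $n_1=n_0$. If, in addition, $T=b$ whenever $Y_i=bW_i$ for all $i$, then $T=\htau^{Wald}$ for every dataset that can arise from $\mathcal P$.
\end{theorem}

The additional requirement says only that $T$ is correct on noiseless data. Hence no continuous covariate adjustment that meets it, linear or not, can keep the exact median-unbiasedness of the Wald estimator. The exact correction of mean bias in \citet{cma} has no counterpart for the median.

\section{Numerical Illustration}

Table~\ref{tab} evaluates the two limits in \eqref{eq:window}. By Corollary~\ref{cor}, the 90th, 95th and 99th percentiles become safe when $\mu^2$ reaches about 6.57, 10.82 and 21.65.

\begin{table}[htbp]
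\centering
\caption{Lowest and highest safe levels, rounded to two decimals.}\label{tab}
\medskip
\begin{tabular}{lccccc}
$\mu^2$ & 2 & 2.80 & 5 & 10 & 20\\ \hline
$q_-(\mu)$ & 0.60 & 0.50 & 0.31 & 0.10 & 0.01\\
$\Phi(\mu/2)$ & 0.76 & 0.80 & 0.87 & 0.94 & 0.99
\end{tabular}
\end{table}

The weakest design simulated by \citet{zjz} has $n=200$, equal arms, $p_{co}=0.15$ and about 50\% always-takers. This gives $Var(\htau_W)\approx0.83/n$ and $\mu^2\approx5.4$, which exceeds $\mu_*^2$. In the weak-instrument approximation, the ordering of median absolute errors that they observe would therefore persist under any other choice of outcomes and covariates satisfying Condition S1. Their job training application has one-sided non-compliance with arms of sizes 600 and 299. By Theorem~\ref{th:unique}, no continuous estimator is median-unbiased throughout $\mathcal P$ under that allocation.

\section{Discussion}

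The case for regression adjustment does not require a strong instrument. In the limit, adjustment cannot increase the median absolute error once the expected first-stage $F$ statistic reaches about 3.80. If a wrong-signed first stage is counted as a failure, no threshold is needed. The cost is the exact median-unbiasedness that the Wald estimator has in balanced experiments with one-sided non-compliance.

Several limitations remain. We have not proved that \eqref{eq:window} is sufficient when $\mu^2<2$. The levels left undecided all lie in $(0.60,0.77)$. Theorems~\ref{th:window} and~\ref{th:sign} are asymptotic, keep the number of covariates fixed, and give the direction of the change in precision but not its size. The thresholds refer to $\mu$, so they do not justify choosing an estimator from the observed $F$ statistic. Theorem~\ref{th:unique} does not cover discontinuous or randomized estimators.

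\section*{Supplementary Material: Regularity Condition}

Put $\bm A_i(z)=\big(B_i(z),\ W_i(z)/(\sqrt n\,p_{co})\big)^\top$, so that $\sqrt n\,\htau_{\bm A}=(U_n,1+V_n)^\top$. Let $\overline B(z)$ be the average of $B_i(z)$ over all units.

\begin{condition}
As $n\to\infty$ with $K$ fixed: (1) $n_{co}\to\infty$; (2) $n_1/n\to\pi_1\in(0,1)$; (3) the finite population covariance matrix of $(\bm A_i(1),\bm A_i(0),\bm x_i)$ has a finite limit, whose block for $\bm x_i$ is non-singular; (4) $\max_i\{B_i(z)-\overline B(z)\}^2/n\to0$ for $z=0,1$, and $\max_i\|\bm x_i\|^2/n\to0$; (5) the limiting covariance matrix of $\sqrt n(\htau_{\bm A},\htau_{\bm x})$ is non-singular.
\end{condition}

The condition that \citet{zjz} use for regression adjustment implies parts (1)--(4). Part (5) excludes degenerate limits, including the known case $\mu=\infty$.

\section*{S.1 Propositions and Their Proofs}

\begin{proposition}
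(i) Under Condition S1, $(U_n,V_n,\sqrt n\,\htau_{\bm x})$ converges in distribution to a centered normal vector $(U,V,\bm X)$. The adjusted version of $(U_n,V_n)$ converges to the residual from the linear projection of $(U,V)$ on $\bm X$. Hence $\bm0\prec\bS^{Reg}\preceq\bS$.

(ii) Every pair of positive definite matrices $\bS$ and $\bS^{Reg}=\bS-\bm v\bm v^\top$ arises from a sequence satisfying Condition S1 with equal arms, one covariate, bounded outcomes and no treatment effect.
\end{proposition}

\subsection*{S.1.1 Proof of Proposition S1}

(i) We use Theorem 5 and Proposition 3 of \citet{ld}. Suppose that the arm proportions have positive limits, the finite population covariances of a vector outcome converge, and its largest squared deviation from the mean is $o(n)$. These results state that the centered difference in means, multiplied by $\sqrt n$, is asymptotically normal with the limit of its covariance matrix, and that the within-arm sample covariances are consistent. They apply to $(\bm A_i(z),\bm x_i)$, because squared deviations of the second coordinate of $\bm A_i(z)$ are at most $n/n_{co}^2=o(n)$.

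For a coordinate $Q$ of $\bm A$, let $\bm S_z$ be the limiting finite population covariance between $\bm x_i$ and $Q_i(z)$. Let $\bm S_{\bm x}$ be the limiting covariance matrix of $\bm x_i$, and put $\pi_0=1-\pi_1$. Then
\[
n\,Cov(\htau_{\bm x},\htau_Q)\to\bm S_1/\pi_1+\bm S_0/\pi_0,\qquad
n\,Var(\htau_{\bm x})\to\bm S_{\bm x}/(\pi_1\pi_0).
\]
The projection coefficient is thus $\bm S_{\bm x}^{-1}(\pi_0\bm S_1+\pi_1\bm S_0)$, which is the probability limit of the coefficient in \eqref{eq:lin}. Slutsky's theorem gives the adjusted limit, and part (5) of the condition makes it non-singular.

(ii) Let $\bm M$ be the covariance matrix of $(V,U,X)$ when $Var(X)=1$ and $Cov\{(U,V)^\top,X\}=\bm v$. It is positive definite. Write $\bm M=\bm L\bm L^\top$ with $\bm L$ lower triangular and $L_{11}=1/\mu$.

Give each unit a vector $\bm\omega_i\in\{-1,1\}^3$, with each of the eight patterns having limiting frequency $1/8$. Let $\lceil\mu\sqrt n\rceil$ units be compliers. Let each other unit be an always-taker if $\omega_{i1}=1$ and a never-taker otherwise. Set $Y_i(1)=Y_i(0)=(\bm L\bm\omega_i)_2/2$, and let $x_i$ be $(\bm L\bm\omega_i)_3/2$ after centering. Then $\tc=0$, and the finite population covariance of $(W_i(z)/(\sqrt n\,p_{co}),B_i(z),x_i)$ tends to $\bm M/4$. This vector is bounded and depends on $z$ for only $o(n)$ units. With equal arms, the limiting covariance of the scaled differences in means is therefore $\bm M$. \hfill$\square$

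\bigskip
The next two propositions concern the normal limit. Let $(U,V)\sim N(\bm0,\bS)$, with $\bS$ positive definite and $Var(V)=\mu^{-2}$. For $t>0$ define
\[
G(t,\bS)=\Pr(|U|\le t|1+V|).
\]
This function is smooth, and $\partial G/\partial t>0$. Let $\bm H(t,\bS)$ be the Hessian at zero of the function $(m_1,m_2)\mapsto\Pr(|U+m_1|\le t|1+V+m_2|)$. The heat equation for the normal density \citep{plackett} gives, for every symmetric matrix $\bm D$,
\begin{equation}\label{eq:heat}
\frac{d}{d\epsilon}G(t,\bS+\epsilon\bm D)\Big|_{\epsilon=0}=\tfrac12\,\mathrm{tr}\{\bm H(t,\bS)\bm D\}.
\end{equation}
We therefore need to know when $\bm H\preceq\bm0$.

Changing the sign of $U$ affects neither $G$ nor the definiteness of $\bm H$. We may thus write
\[
U=\sigma\xi_1,\qquad V=(k\xi_1+\xi_2)/\rho,\qquad \rho^2=\mu^2(1+k^2),
\]
with $\sigma,\rho>0$ and $k\ge0$. Put $s=\rho\sigma/t$, and define $\theta_1,\theta_2\in(0,\pi)$ by
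\[
\cot\theta_1=s+k,\qquad\cot\theta_2=s-k.
\]
Then $\theta_1\le\theta_2$, $\theta_1<\pi/2$ and $\Theta=\theta_1+\theta_2<\pi$.

Let $\psi(d)=\{\Phi(d)-1/2\}/\phi(d)=d\,\chi(d^2)$, so that $\psi'(d)=1+d\psi(d)$. The integral defining $\chi$ shows that
\begin{equation}\label{eq:chi}
\log\chi\ \text{is convex, and}\quad 1/3\le(\log\chi)'(y)\le1/2\quad\text{for }y\ge0.
\end{equation}
Define
\begin{align*}
F_\rho(\theta)&=\frac{e^{-\rho^2/2}}{\pi}\int_0^\theta\{1+\rho\cos u\;\psi(\rho\cos u)\}\,du,\\
g(\theta)&=\rho\sin\theta\;\psi(\rho\cos\theta),\qquad h(\theta)=\theta+\arctan g(\theta).
\end{align*}
Finally, let $\Gamma(a_1,a_2,r)$ be the probability that two jointly normal variables with means $a_1,a_2$, unit variances and correlation $r$ have the same sign.

\begin{proposition}
(i) We have
\[
G(t,\bS)=F_\rho(\theta_1)+F_\rho(\theta_2)=\Gamma(\rho\sin\theta_1,\rho\sin\theta_2,-\cos\Theta).
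\]
On $[0,\pi/2]$, $F_\rho$ is concave and $F_\rho(\theta)\ge\Phi(\rho\sin\theta)-1/2$. Also $F_\rho(\pi/2)=1/2$, and $\Gamma(a,a,r)$ is strictly increasing in $a>0$ and in $r$.

(ii) $\bm H(t,\bS)\preceq\bm0$ if and only if $h(\theta_1)+h(\theta_2)\ge\pi$.

(iii) For $0<\theta<\pi/2$, we have $h(\theta)\ge\pi/2$ if and only if $\rho>1$ and $\rho\sin\theta\ge a(\rho)$. The functions $a(\cdot)$ and $q_-(\cdot)$ are well defined and continuous on $(1,\infty)$, and they decrease strictly to zero.
\end{proposition}

\subsection*{S.1.2 Proof of Proposition S2}

(i) The variables $t(1+V)+U$ and $t(1+V)-U$ are positive multiples of
\[
N_1=(\rho+\xi_2)\sin\theta_1+\xi_1\cos\theta_1,\qquad
N_2=(\rho+\xi_2)\sin\theta_2-\xi_1\cos\theta_2.
\]
These have means $a_j=\rho\sin\theta_j$, unit variances and correlation $r=-\cos\Theta$. Hence $G=\Pr(N_1N_2\ge0)=\Gamma(a_1,a_2,r)$.

The event $N_1N_2\ge0$ says that the line through the origin and $(\rho+\xi_2,\xi_1)$ has angle in $[-\theta_1,\theta_2]$, modulo $\pi$. By polar coordinates, this angle has density
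\[
\phi(\rho\sin u)\,E|\rho\cos u+\xi_1|=F_\rho'(u).
\]
The density is even and has period $\pi$. On $[0,\pi/2]$ it is decreasing and is at least $\phi(\rho\sin u)\rho\cos u$. This proves the claims about $F_\rho$.

Put $d_1=(a_2-ra_1)/\sin\Theta=\rho\cos\theta_1$ and $d_2=(a_1-ra_2)/\sin\Theta=\rho\cos\theta_2$. Conditioning on $N_j=0$ gives
\begin{equation}\label{eq:grad}
\partial\Gamma/\partial a_j=\phi(a_j)\{2\Phi(d_j)-1\}.
\end{equation}
This is positive when $a_1=a_2>0$. The heat equation gives $\partial\Gamma/\partial r=\partial^2\Gamma/\partial a_1\partial a_2>0$.

(ii) Since $(N_1,N_2)$ is an invertible affine function of $(U,V)$, the matrix $\bm H$ is congruent to the Hessian of $\Gamma$ in $(a_1,a_2)$. Differentiate \eqref{eq:grad} with $r$ fixed, and use $\phi(a_j)\phi(d_j)=e^{-\rho^2/2}/(2\pi)$. The Hessian of $\Gamma$ equals $-e^{-\rho^2/2}/(\pi\sin\Theta)$ times
\begin{equation}\label{eq:matrix}
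\begin{pmatrix}g(\theta_1)\sin\Theta-\cos\Theta&-1\\-1&g(\theta_2)\sin\Theta-\cos\Theta\end{pmatrix}.
\end{equation}
With $\gamma_j=\arctan g(\theta_j)\in(-\pi/2,\pi/2)$, the diagonal entries and the determinant of \eqref{eq:matrix} are
\[
-\frac{\cos(\Theta+\gamma_j)}{\cos\gamma_j}\qquad\text{and}\qquad
-\frac{\sin\Theta\,\sin(\Theta+\gamma_1+\gamma_2)}{\cos\gamma_1\cos\gamma_2}.
\]
The sum $\Theta+\gamma_1+\gamma_2=h(\theta_1)+h(\theta_2)$ is less than $2\pi$. If it is at least $\pi$, the determinant is non-negative and $\Theta+\gamma_j\in(\pi/2,3\pi/2)$, so \eqref{eq:matrix} is positive semidefinite. Conversely, suppose that \eqref{eq:matrix} is positive semidefinite. Its diagonal is then positive, so $\Theta+\gamma_1>\pi/2$ and the sum is positive. The sign of the determinant forces the sum to be at least $\pi$.

(iii) Put $a=\rho\sin\theta$. The inequality $h(\theta)\ge\pi/2$ is equivalent to $g(\theta)\ge\cot\theta$, and hence to $J=a^2\chi(\rho^2-a^2)\ge1$. If $\rho\le1$, then $J\le a^2e^{(1-a^2)/2}<1$. If $\rho>1$, then $J>1$ for $1\le a<\rho$, while \eqref{eq:chi} shows that $J$ increases strictly from zero on $0<a\le1$. This proves the equivalence, and the existence and uniqueness of $a(\rho)$.

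As $J$ is continuous and increases strictly to infinity with $\rho$, the root is continuous and decreases strictly to zero. By (i) with $k=0$,
\begin{equation}\label{eq:qgamma}
q_-(\mu)=2F_\mu\big(\arcsin\{a(\mu)/\mu\}\big)=\Gamma\big(a(\mu),\,a(\mu),\,2a(\mu)^2/\mu^2-1\big).
\end{equation}
The arguments of $\Gamma$ decrease strictly to $(0,0,-1)$, which gives the claim about $q_-$. \hfill$\square$

\begin{proposition}
If $\mu^2\ge2$ and $q_-(\mu)\le G(t,\bS)\le\Phi(\mu/2)$, then $\bm H(t,\bS)\preceq\bm0$.
\end{proposition}

\subsection*{S.1.3 Proof of Proposition S3}

Write $a_0=a(\mu)$ and $y_0=\mu^2-a_0^2$, so that $a_0^2\chi(y_0)=1$. Since $\chi(\mu^2-2/3)\ge\chi(4/3)>3/2$, we have
\begin{equation}\label{eq:a0}
a_0^2<2/3,\qquad\rho^2/a_0^2>3(1+k^2).
\end{equation}
We prove $h(\theta_1)+h(\theta_2)\ge\pi$ in four parts.

\medskip\noindent{\bf Part 1: both angles are acute.} If $\theta_2\ge\pi/2$, then $s\le k$, and so $\rho\sin\theta_1\ge\rho/\sqrt{1+4k^2}>\mu/2$. Proposition S2(i) would then give
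\[
G\ge F_\rho(\theta_1)+1/2\ge\Phi(\rho\sin\theta_1)>\Phi(\mu/2).
\]
Hence $\theta_2<\pi/2$.

\medskip\noindent{\bf Part 2: a lower bound on the average angle.} Put $\bar a=\rho\sin(\Theta/2)$. By the concavity of $F_\rho$,
\[
q_-(\mu)\le G\le2F_\rho(\Theta/2)=\Gamma(\bar a,\bar a,2\bar a^2/\rho^2-1).
\]
Since $\rho\ge\mu$, comparison with \eqref{eq:qgamma} shows that $\bar a\ge a_0$.

\medskip\noindent{\bf Part 3: reduction to $\bar a=a_0$.} If $h(\theta_1)\ge\pi/2$, Proposition S2(iii) gives $h(\theta_2)\ge\pi/2$, and we are done. Otherwise $a_1=\rho\sin\theta_1$ satisfies $a_1<a(\rho)\le a_0$ and $a_1^2\chi(\rho^2-a_1^2)<1$. As $\rho^2-a_1^2\ge y_0+2k^2$, it follows from \eqref{eq:chi} and \eqref{eq:a0} that
\[
1+\cot^2\theta_1=\rho^2/a_1^2>\rho^2\chi(y_0)e^{2k^2/3}\ge3(1+k^2)(1+2k^2/3).
\]
Therefore
\[
\cot^2\theta_1>2+5k^2+2k^4\ge3/2+7k^2\ge(2k+1/\sqrt2)^2,
\]
and $\cot\theta_2=\cot\theta_1-2k>1/\sqrt2$.

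For $0<\theta\le\theta_2$, put $a=\rho\sin\theta$ and $d=\rho\cos\theta$, so that $a^2\le2d^2$. Using $\psi(d)\ge d+d^3/3$, we obtain
\[
\{1+g(\theta)^2\}h'(\theta)=1+d\psi(d)-a^2+a^2\psi(d)\{\psi(d)-d\}\ge1-d^2+d^4/3>0.
\]
Thus $h$ is increasing on $(0,\theta_2]$. Because $a_1<a_0\le\bar a$, we can lower $\theta_2$ until $\bar a=a_0$, and it suffices to prove the inequality for the lowered angle. We keep $\rho$, $k$ and $\theta_1$ unchanged, so that now $0\le\cot\theta_1-\cot\theta_2\le2k$.

\medskip\noindent{\bf Part 4: the case $\bar a=a_0$.} Write $\theta_1=\vartheta-\delta$ and $\theta_2=\vartheta+\delta$, where $0\le\delta<\vartheta$. Put $w=\sin^2\vartheta=a_0^2/\rho^2$. By \eqref{eq:a0} and the identity $\sin\theta_1\sin\theta_2=w-\sin^2\delta$,
\begin{equation}\label{eq:delta}
w\le\frac1{3(1+k^2)},\qquad
\sin2\delta=(\cot\theta_1-\cot\theta_2)\sin\theta_1\sin\theta_2\le2kw.
\end{equation}
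The inequality to be proved is $\sum_j\arctan\{1/g(\theta_j)\}\le2\vartheta$. The arctangent is concave on $(0,\infty)$, so it is enough to show that $\frac12\sum_j1/g(\theta_j)\le\tan\vartheta$. Let $y_j=\rho^2\cos^2\theta_j$. Then $g(\theta_j)=\frac12\rho^2\sin(2\theta_j)\chi(y_j)$ and $\rho^2w=1/\chi(y_0)$, so this sufficient inequality reads
\begin{equation}\label{eq:goal}
\frac12\sum_{j=1}^2\frac{\sin2\vartheta}{\sin2\theta_j}\cdot\frac{\chi(y_0)}{\chi(y_j)}\le1.
\end{equation}
Since $\vartheta<\pi/4$, we have $\sin2\theta_1\le\sin2\theta_2$. Also $y_1\ge y_2$. The two factors in \eqref{eq:goal} are thus oppositely ordered in $j$, and the average of their product is at most the product of their averages.

For the first factor, \eqref{eq:delta} gives $\sin^22\delta/\sin^22\vartheta\le k^2w/(1-w)\le k^2/(2+3k^2)$. Hence
\begin{equation}\label{eq:first}
\frac12\sum_j\frac{\sin2\vartheta}{\sin2\theta_j}
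=\frac{\cos2\delta}{1-\sin^22\delta/\sin^22\vartheta}\le\frac{2+3k^2}{2+2k^2}\le e^{k^2/2}.
\end{equation}

For the second factor, write $y_1=\bar y+\Delta$ and $y_2=\bar y-\Delta$, where
\[
\bar y=y_0+\mu^2k^2-\rho^2\cos2\vartheta\,\sin^2\delta,\qquad
\Delta=\tfrac12\rho^2\sin2\vartheta\,\sin2\delta.
\]
As $\cos2\vartheta\le\cos^2\delta$, the last term of $\bar y$ is at most $\rho^2\sin^2(2\delta)/4\le a_0^2wk^2\le2k^2/9$ in absolute value. Thus $\bar y-y_0\ge16k^2/9$. Similarly, $\Delta^2\le4a_0^4w(1-w)k^2\le2k^2/5$.

Let $\kappa=(\log\chi)'(y_0)\in[1/3,1/2]$. Convexity of $\log\chi$ and the bound $\cosh u\le e^{u^2/2}$ give
\begin{equation}\label{eq:second}
\frac12\sum_j\frac{\chi(y_0)}{\chi(y_j)}\le e^{-\kappa(\bar y-y_0)}\cosh(\kappa\Delta)
\le\exp\Big\{-\kappa k^2\Big(\frac{16}9-\frac\kappa5\Big)\Big\}\le e^{-k^2/2}.
\end{equation}
Multiplying \eqref{eq:first} and \eqref{eq:second} proves \eqref{eq:goal}. Proposition S2(ii) completes the proof. \hfill$\square$

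\bigskip
The next proposition follows from Ehrhard's inequality. The argument is known from the study of central sections of convex sets; see, for example, \citet{dgln}.

\begin{proposition}
Let $\bm N\sim N(\bm0,\bS)$ and $\bm N'\sim N(\bm0,\bS')$, where $\bm0\prec\bS'\preceq\bS$. If $\mathcal K$ is an open convex set and $\Pr(\bm N\in\mathcal K)\ge1/2$, then $\Pr(\bm N'\in\mathcal K)\ge\Pr(\bm N\in\mathcal K)$.
\end{proposition}

\subsection*{S.1.4 Proof of Proposition S4}

We may assume that $\mathcal K$ is not the whole space. For a non-singular normal measure $\gamma$, non-empty open convex sets $\mathcal A,\mathcal B$ and $0<\lambda<1$, \citet{ehrhard} proves that
\[
\Phi^{-1}\{\gamma(\lambda\mathcal A+(1-\lambda)\mathcal B)\}\ge\lambda\Phi^{-1}\{\gamma(\mathcal A)\}+(1-\lambda)\Phi^{-1}\{\gamma(\mathcal B)\}.
\]
Applied to translates of $\mathcal K$, this shows that the finite function $\bm m\mapsto\Phi^{-1}\{\Pr(\bm N'+\bm m\in\mathcal K)\}$ is concave. It is therefore at most $c+\bm b^\top\bm m$ for some $\bm b$, where $\Phi(c)=\Pr(\bm N'\in\mathcal K)$. Averaging over an independent $\bm m\sim N(\bm0,\bS-\bS')$ gives
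\[
\Pr(\bm N\in\mathcal K)\le\Phi\Big(c\big/\sqrt{1+\bm b^\top(\bS-\bS')\bm b}\Big).
\]
The hypothesis forces $c\ge0$, so the right side is at most $\Phi(c)$. \hfill$\square$

\begin{proposition}
Let $T$ be real-valued, continuous in the outcomes and median-unbiased throughout $\mathcal P$. Suppose that, in some population in $\mathcal P$, $T=\tc$ under an assignment $\bm z$. Then, in the same population, $T=\tc$ under some assignment $\bm z'$ of the design such that $z_i'=1-z_i$ for every complier $i$.
\end{proposition}

\subsection*{S.1.5 Proof of Proposition S5}

Fix the compliance types. A population is then a vector $\bm y\in\mathbb R^{n+n_{co}}$, with two coordinates for each complier and one for each other unit. Write $\tau(\bm y)$ for its sample CACE and $T_{\bm z}(\bm y)$ for the estimate under $\bm z$. Each set $E_{\bm z}=\{\bm y:T_{\bm z}(\bm y)=\tau(\bm y)\}$ is closed.

Suppose that the claim fails at a point of $E_{\bm z}$. That point has an open neighborhood $O$ that misses $E_{\bm z'}$ for every $\bm z'$ that reverses all compliers. Choose $\bm y^*\in O\cap E_{\bm z}$ for which $I=\{\bm z':\bm y^*\in E_{\bm z'}\}$ has the fewest elements. By continuity, there is an open neighborhood $O^*\subset O$ of $\bm y^*$ on which $T_{\bm z'}-\tau$ has a constant non-zero sign for each $\bm z'\notin I$. The minimality of $I$ then implies that $O^*\cap E_{\bm z}\subset E_{\bm z'}$ for every $\bm z'\in I$.

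Let $\bm z'\in I$. It agrees with $\bm z$ at some complier $j$. The coordinate $Y_j(1-z_j)$ enters neither $T_{\bm z}$ nor $T_{\bm z'}$, and it enters $\tau$ with slope $\pm1/n_{co}$. Any $\bm y$ close enough to $\bm y^*$ can therefore be moved into $O^*\cap E_{\bm z}$ by changing this coordinate alone. Both estimates equal $\tau$ at the new point, and neither has changed. Hence $T_{\bm z'}=T_{\bm z}$ on a neighborhood of $\bm y^*$, for every $\bm z'\in I$.

Starting from $\bm y^*$, move a coordinate that is unobserved under $\bm z$ slightly up, and then slightly down. This gives two populations in which $T_{\bm z}-\tau$ has opposite signs. In both, $T\ne\tau$ under every assignment, so median-unbiasedness requires $\Pr(T>\tau)=1/2$. But the two probabilities differ by $\Pr(\bm Z\in I)>0$, a contradiction. \hfill$\square$

\section*{S.2 Proofs of the Theorems}

\subsection*{S.2.1 Proof of Theorem 1 and Corollary 1}

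Let $t_q(\bS)$ solve $G(t,\bS)=q$. By Proposition S1(i) and the continuous mapping theorem, the scaled absolute errors have limiting distribution functions $G(\cdot,\bS)$ and $G(\cdot,\bS^{Reg})$. These are continuous and strictly increasing, so
\[
e_q^{Reg}/e_q^{Wald}\to t_q(\bS^{Reg})/t_q(\bS).
\]

{\bf Part (a).} It suffices to find $\bS$ of strength $\mu$ such that $\bm H(t_q(\bS),\bS)$ is not negative semidefinite. We can then take $\bm v$ with $\bm v^\top\bm H\bm v>0$. By \eqref{eq:heat}, $t_q(\bS-\epsilon\bm v\bm v^\top)>t_q(\bS)$ for small $\epsilon>0$, and Proposition S1(ii) supplies the sequence of experiments.

If $q<q_-(\mu)$, take $k=0$. Then $\rho=\mu$ and $\theta_1=\theta_2=\theta<\pi/2$, with $2F_\mu(\theta)=q$. Either $\mu\le1$, or \eqref{eq:qgamma} gives $\mu\sin\theta<a(\mu)$. In both cases $h(\theta)<\pi/2$ by Proposition S2(iii), so the criterion in Proposition S2(ii) fails.

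If $q>\Phi(\mu/2)$, let $k\to\infty$ with $\mu$ fixed and $s=\lambda k$, where $0<\lambda<1$. Then
\[
G\to\Pr\big[\{\mu+(1+\lambda)\xi_1\}\{\mu+(1-\lambda)\xi_1\}\ge0\big]
=\Phi\Big(\frac\mu{1+\lambda}\Big)+\Phi\Big(\frac{-\mu}{1-\lambda}\Big).
\]
This limit tends to 1 as $\lambda\to0$ and to $\Phi(\mu/2)$ as $\lambda\to1$. For all large $k$, we can therefore obtain $G=q$ with $\lambda$ in a fixed compact subset of $(0,1)$. Along these choices, $\rho\sin\theta_2$ is of exact order 1, $-\rho\cos\theta_2$ is positive and of exact order $k$, and $\sin\Theta=2s\sin\theta_1\sin\theta_2$ is of exact order $1/k$. Since $\psi(d)\le d^3/3$ for $d<0$, we get $g(\theta_2)\sin\Theta\to-\infty$. The second diagonal entry of \eqref{eq:matrix} is thus negative for large $k$, as required.

{\bf Part (b).} For $0\le\lambda\le1$, put $\bS_\lambda=(1-\lambda)\bS+\lambda\bS^{Reg}$. This matrix is positive definite and has strength $\mu_\lambda\ge\mu$. The interval \eqref{eq:window} grows with the strength, so Proposition S3 gives $\bm H(t_q(\bS_\lambda),\bS_\lambda)\preceq\bm0$. By \eqref{eq:heat} and the implicit function theorem,
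\[
\frac{d}{d\lambda}t_q(\bS_\lambda)=\frac{\mathrm{tr}\{\bm H\,(\bS-\bS^{Reg})\}}{2\,\partial G/\partial t}\le0.
\]
Hence $t_q(\bS^{Reg})\le t_q(\bS)$.

{\bf The corollary.} At $\mu=\sqrt2$ we have $1/\chi(2)<a(\mu)^2<2/3$, and $\chi(2)<2.1$. Equation \eqref{eq:qgamma} and Proposition S2(i) give
\[
\tfrac12<2\Phi(0.69)-1\le q_-(\sqrt2)\le2\arcsin(1/\sqrt3)\,F_{\sqrt2}'(0)<0.75<\Phi(1/\sqrt2).
\]
Thus $\mu_*^2>2$, and the statement about the median follows from parts (a) and (b). If $q\ge\Phi(1/\sqrt2)$ and $\mu\ge2\Phi^{-1}(q)$, then $\mu^2\ge2$ and \eqref{eq:window} holds, so part (b) applies. If $\mu<2\Phi^{-1}(q)$, part (a) applies. \hfill$\square$

\subsection*{S.2.2 Proof of Theorem 2}

Write $\beta=\tc+b/(\sqrt n\,p_{co})$. Let $\widehat{\bm\Omega}$ be the sum over $z$ of $n/n_z$ times the sample covariance matrix of $\bm A_i$ in arm $z$. Put $\widehat s(b)=\{(1,-b)\widehat{\bm\Omega}(1,-b)^\top\}^{1/2}$. Then $\beta\in\mathcal C^{Wald}$ if and only if $|U_n-b(1+V_n)|\le\nu\widehat s(b)$. We claim that $\sqrt n\,p_{co}R^{Wald}<t$ if and only if
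\begin{equation}\label{eq:wedge}
t(1+V_n)-U_n>\nu\widehat s(t)\quad\text{and}\quad t(1+V_n)+U_n>\nu\widehat s(-t).
\end{equation}

Suppose first that the scaled radius is below $t$. Then $1+V_n>0$, and the set contains the point $b=U_n/(1+V_n)$, which must lie in $(-t,t)$. The set excludes $b=\pm t$, and \eqref{eq:wedge} follows.

Conversely, the triangle inequality shows that $\widehat s(t)+\widehat s(-t)\ge2t\widehat\Omega_{22}^{1/2}$ and that $\widehat s$ has Lipschitz constant $\widehat\Omega_{22}^{1/2}$. Adding the inequalities in \eqref{eq:wedge} gives $1+V_n>\nu\widehat\Omega_{22}^{1/2}\ge0$. Both inequalities therefore persist when $t$ is increased, so every $b$ with $|b|\ge t$ is excluded. The set is closed, and the claim follows.

The same equivalence holds for $R^{Reg}$, with a matrix $\widehat{\bm\Omega}^{Reg}$ formed from the residuals. Least squares projection gives $\widehat{\bm\Omega}^{Reg}\preceq\widehat{\bm\Omega}$. By consistency of the sample covariances, the two matrices have probability limits $\bm\Omega^{Reg}\preceq\bm\Omega$. Let $\mathcal K$ and $\mathcal K^{Reg}$ be the regions defined by \eqref{eq:wedge} with these limits. They are open and convex, their boundaries have Lebesgue measure zero, and $\mathcal K\subset\mathcal K^{Reg}$.

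Let $\bm N\sim N(\bm0,\bS)$ and $\bm N'\sim N(\bm0,\bS^{Reg})$. Proposition S1 and Slutsky's theorem give $P^{Wald}(t)=\Pr(\bm N\in\mathcal K)$ and $P^{Reg}(t)=\Pr(\bm N'\in\mathcal K^{Reg})$. If $P^{Wald}(t)\ge1/2$, Proposition S4 yields
\[
P^{Reg}(t)\ge\Pr(\bm N'\in\mathcal K)\ge P^{Wald}(t).
\]

For sharpness, let $\nu=0$ and $0<q<1/2$, and take example \eqref{eq:example}, which is attainable by Proposition S1(ii). There $P^{Reg}$ does not depend on $\mu$, so we can fix $t$ with $P^{Reg}(t)<q$. For this $t$, $P^{Wald}(t)\to1/2$ as $\mu\to0$.

Finally, $\Omega_{22}-Var(V)$ is the limiting finite population variance of $\{W_i(1)-W_i(0)\}/(\sqrt n\,p_{co})$. This is zero because $n_{co}\to\infty$. Dividing the inequalities that define $\mathcal K$ by $t$ shows that $P^{Wald}(t)\to\Pr(1+V>\nu/\mu)=\Phi(\mu-\nu)$ as $t\to\infty$. \hfill$\square$

\subsection*{S.2.3 Proof of Theorem 3}

With equal arms, the assignments split into pairs $\{\bm z,\bm1-\bm z\}$. Each potential outcome is observed under exactly one member of a pair. Hence
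\begin{equation}\label{eq:mirror}
\htau_B(\bm z)+\htau_B(\bm1-\bm z)=0,\qquad\htau_W(\bm z)+\htau_W(\bm1-\bm z)=2p_{co}>0.
\end{equation}
Consider a pair in which neither first stage is negative. If one member has $\htau_W=\htau_Y=0$, then \eqref{eq:mirror} shows that the other has $\htau^{Wald}=\tc$. Otherwise $\htau^{Wald}-\tc$ has the sign of $\htau_B$ for both members. In either case, the pair contains an estimate that is at least $\tc$ and an estimate that is at most $\tc$.

By \eqref{eq:mirror}, no pair has two negative first stages. The pairs just considered thus form a fraction $1-2\Pr(\htau_W<0)$ of all pairs, which proves the bound. Under one-sided non-compliance no control unit is treated, so $\htau_W\ge0$. \hfill$\square$

\subsection*{S.2.4 Proof of Theorem 4}

Suppose first that all units are compliers. Fix an assignment $\bm z$ and the observed outcomes, and choose the unobserved outcomes so that $\tc=T$. By Proposition S5, $\bm1-\bm z$ is an assignment of the design. Hence $n_1=n_0$.

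Now impose the additional requirement. Consider a dataset with assignment $\bm z$ and $W_i=z_i$ for all $i$, and put $b=\htau_Y$. Regard all units as compliers, and choose the unobserved outcomes so that $Y_i=bW_i$ for all $i$ under $\bm1-\bm z$. Then $\tc=b$, and $T=b$ under $\bm1-\bm z$. Proposition S5 gives $T=b$ under $\bm z$. Thus $T=\htau^{Wald}$ on every dataset that shows no non-compliance.

Finally, consider any dataset that can arise from $\mathcal P$. Let $\bm z$ be its assignment and put $b=\htau^{Wald}$. Regard the units with $z_i=1$ and $W_i=0$ as never-takers, and all other units as compliers. Choose the unobserved outcomes of the compliers so that $\tc=b$. This population belongs to $\mathcal P$ and reproduces the dataset.

We have $\htau_B(\bm z)=0$, so $\htau_B(\bm1-\bm z)=0$ by \eqref{eq:mirror}. The data under $\bm1-\bm z$ show no non-compliance, and therefore $T=\htau^{Wald}=\tc$ under that assignment. By Proposition S5, $T=\tc$ under some assignment $\bm z'$ that agrees with $\bm z$ on all compliers. The compliers include all $n_0$ control units of $\bm z$, which forces $\bm z'=\bm z$. Hence $T=b$ on the given dataset. \hfill$\square$

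\end{document}
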